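# Stochastic approximation method for sliced average variance estimation without the linearity and constant variance conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced average variance estimation (SAVE) requires the predictors to have linear conditional means and constant conditional variances. We show that a stochastic approximation driven by residuals needs neither condition. The law of the $d$ predictors is unknown. We assume only that its marginals have bounded moments and that few predictors are nearly functions of the preceding ones. For every such law, every link and most index matrices, one pass over $d\,\mathrm{polylog}(d)$ observations recovers the SAVE matrix that normal predictors would have produced. This covers designs on which SAVE itself selects a direction orthogonal to the central subspace. More generally, the whole subspace is recovered in polynomial time from $d^{\lceil k/2\rceil}\mathrm{polylog}(d)$ observations, where $k$ is the generative leap exponent of the link. For $k=1$ and for even $k$, this matches the exponent that is optimal among low-degree algorithms for normal predictors.

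## 1. Introduction

Let $Y$ be a real response and $X=(X_1,\dots,X_d)^T$ a vector of predictors such that
$$Y\perp\!\!\!\perp X\mid B^TX,\tag{1.1}$$
where $B$ is a $d\times N$ matrix. When $N$ is minimal, the span of $B$ is the central dimension-reduction (CDR) space. Sliced inverse regression [14] estimates it from $\mathbb E(X|Y)$. For standardized $X$, SAVE [5] uses the leading eigenvectors of $\Lambda=\mathbb E(I_d-\mathrm{cov}(X|Y))^2$. This matrix has been estimated by slicing [16], by kernels [26] and, in the work of Nkou [19], by stochastic approximation. With $P_B$ the projection onto the CDR space, all these methods rely on the conditions
$$\mathbb E(X|P_BX)=P_BX,\qquad \mathrm{cov}(X|P_BX)=I_d-P_B.\tag{1.2}$$
Only the normal law satisfies (1.2) for every $B$. Without (1.2), even an exact knowledge of $\Lambda$ may give the wrong space.

This difficulty has been approached in three ways.

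* Hall and Li [10] proved that the first condition holds approximately for most $B$ when $d$ is large. Leeb [12] and Steinberger and Leeb [20] obtained the second, provided that certain mixed moments of $X$ are close to their normal values. Some restriction of this kind is needed, since SAVE fails for most $B$ on a mixture of two normal laws (Section 4.2).
* The methods of [13, 17, 24] avoid (1.2). Their theory is for fixed $d$, and they use nonconvex estimating problems or smoothing in $\mathbb R^d$.
* For normal $X$, Damian, Lee and Bruna [6], following [4], showed that $d^{\max(1,k/2)}$ observations suffice for a polynomial-time method, where $k$ is an integer attached to the link. They also showed that low-degree algorithms need that many. Related methods for other designs use the score function of $X$ [2], or assume that $X$ is spherical or close to normal [25].

We keep the point of view of Hall and Li, so our statements concern most $B$. We change the estimator instead of restricting the design. The recursion of [19] averages moments, and it has the same limit as the non-recursive estimator. Our recursion subtracts the current fit from each new response, which changes the limit. We prove that it recovers the quantities that would have been obtained with normal predictors. The design may be discrete, heavy-tailed or multimodal, and neither $\|X\|^2$ nor other quadratic forms need to concentrate.

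The main obstacle is identification. Under a general design, very different polynomials can almost coincide, so a good fit need not reveal $B$. We show by a martingale and determinant argument that the nearly vanishing polynomials occupy a negligible fraction of the dimensions (Lemma 5.1). A typical $B$ avoids them.

Several ingredients are borrowed. Quadratic fits were used for dimension reduction in [15], and with a trace-norm constraint in [21], for normal designs. Averaging over a random target to control high Hermite degrees appears in [7, 9]. Predictions under general designs were obtained for random or smoothed targets in [3, 7], with a degree that grows with the accuracy. We also use the matrix exponentiated gradient [1, 23], a weighted trace norm [8] and the square unfolding of tensors [18].

Section 2 defines the estimators and Section 3 states the results. Section 4 studies examples. The proofs are in Section 5, except for that of Lemma 5.1, which occupies Section 6.

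## 2. Sliced average variance estimation by stochastic approximation on the residuals

We write $\|\cdot\|$ for the Euclidean norm of vectors, matrices and tensors, and $\|\cdot\|_{op}$ for the operator norm. The tensor $B^{\otimes k}T$ is obtained by applying $B$ to each index of $T$.

The integer $N$ is fixed and $d\to\infty$. Given $B$, the $n$ observations are independent copies of $(X,Y)$, and $Y$ has conditional law $Q(\cdot|B^TX)$ given $X$. The Markov kernel $Q$ is the *link* and the law of $X$ is the *design*.

To give a meaning to "most $B$", we fix the link and the design and then draw $B$ with independent $\mathcal N(0,1/d)$ entries. Its span is uniformly distributed, and $B^TB\to I_N$ in every $L^p$. Expectations include $B$. By Markov's inequality, each consistency statement below therefore holds conditionally on $B$, outside a set of matrices whose probability tends to zero.

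Put $\sigma=\|X\|/\sqrt d$. The *normal model at scale $s$* is $Z\sim\mathcal N(0,I_N)$, $Y_s\sim Q(\cdot|sZ)$. Let $h_j(z)=(-1)^je^{\|z\|^2/2}\nabla^je^{-\|z\|^2/2}$ be the Hermite tensors, so that $h_1(z)=z$ and $h_2(z)=zz^T-I_N$. For measurable $g:\mathbb R^N\to[-1,1]$, define
$$T_j(g,s)=\mathbb E\big[g(sZ)h_j(Z)\big].$$
Bessel's inequality gives $\|T_j(g,s)\|^2\le j!$.

**The recursion.** Suppose that each observation carries a label $y\in[-1,1]$, such as the indicator of a slice. Fix a degree $k\ge1$ and a penalty $\eta>0$, and set
$$a=\lceil k/2\rceil,\quad b=\lfloor k/2\rfloor,\quad \tau=\lceil\log d\rceil,\quad m=d^a\tau^{2k+7},\quad \gamma=d^{-a}\tau^{-2k-4}.$$

For $u\in\mathbb R^d$ let $\tilde u=(1,u)$, with coordinates numbered from $0$. A tensor $A\in(\mathbb R^{d+1})^{\otimes k}$ is also regarded as a $(d+1)^a\times(d+1)^b$ matrix. It defines the polynomial $p_A(u)=\langle A,\tilde u^{\otimes k}\rangle$. Its top-degree part $A^\circ$ is obtained by setting to zero all entries with an index $0$. We identify $A^\circ$ with a tensor on $\mathbb R^d$.

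Let $s_\ell=e^{\ell/\tau}$, and consider the shells
$$S_\ell=\{x:\ s_\ell\le\|x\|/\sqrt d<s_{\ell+1}\},\qquad |\ell|\le\tau^2.$$
Each shell has its own recursion, which receives $U=X/s_\ell$ whenever $X\in S_\ell$. The first $m$ such vectors $U_1',\dots,U_m'$ are used to form
$$D_j=\Big(I+\frac1m\sum_{i=1}^m(\tilde U_i')^{\otimes j}\big((\tilde U_i')^{\otimes j}\big)^T\Big)^{-1/2},\qquad j\in\{a,b\}.$$
Denote the later observations of the shell by $(U_t,y_t)$, $t\geq1$. Starting from the zero matrix $\Theta_1$ of order $(d+1)^a+(d+1)^b$, compute
$$
\begin{aligned}
W_t&=\frac{e^{\Theta_t}}{1+\operatorname{tr}e^{\Theta_t}},\qquad A_t=\tau D_a[W_t]_{12}D_b,\\
\nabla_t&=\eta A_t^\circ-\operatorname{clip}\big(y_t-p_{A_t}(U_t)\big)\,\tilde U_t^{\otimes k},\\
\Gamma_t&=\frac\tau2\begin{pmatrix}0&D_a\nabla_tD_b\\(D_a\nabla_tD_b)^T&0\end{pmatrix},\qquad \Theta_{t+1}=\Theta_t-\gamma\Gamma_t,\\
\bar A_t&=(1-t^{-1})\bar A_{t-1}+t^{-1}A_t .
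\end{aligned}\tag{2.1}
$$
Here $[W]_{12}$ is the upper right block of $W$, and $\operatorname{clip}$ is the projection onto $[-\tau^k,\tau^k]$.

Let $\bar A$ be the last average. For $s_\ell\le s<s_{\ell+1}$, the estimator $\widehat T_k(s)$ is the projection of $k!\,\bar A^\circ$ onto the ball of radius $\sqrt{k!}$. It is set to zero outside the shells, and in shells with fewer than $2m$ observations.

**Remark 1.** No observation is stored, and an update requires one exponential of a matrix of order $O(d^a)$. Since $A_1=0$, the first update for $k=2$ is driven by $y\tilde U\tilde U^T$, whose mean contains the slice moments used by SAVE. The later updates are driven by residuals.

**Estimation of the SAVE matrix.** Partition the range of $Y$ into slices $I_1,\dots,I_H$, each of positive probability in the normal model. Put $g_h=Q(I_h|\cdot)$ and $p_h(s)=T_0(g_h,s)$. The sliced SAVE matrix of $(Z,Y_s)$ is
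$$\Lambda_0(s)=\sum_{h=1}^H\frac1{p_h(s)}\Big(T_2(g_h,s)-\frac{T_1(g_h,s)T_1(g_h,s)^T}{p_h(s)}\Big)^2.\tag{2.2}$$
We define $\widehat\Lambda_n(s)$ by substitution in (2.2). The tensors $T_1,T_2$ are replaced by the outputs of (2.1) for $y=\mathbf 1_{\{Y\in I_h\}}$ and $\eta=1/\tau$. The probability $p_h(s)$ is replaced by the frequency of $I_h$ in the shell, and empty slices are omitted.

**Estimation of the whole CDR space.** As in [4, 6], we find the directions successively. Split the stream into $N$ equal blocks. Suppose that $j<N$ blocks have produced a matrix $\widehat B_j=(\widehat\beta_1,\dots,\widehat\beta_j)$ with orthonormal columns. Let $\Phi_j$ be a finite set of functions on $\mathbb R\times\mathbb R^j$ of the form
$$\varphi(y,x)=\cos(ty+\theta^Tx)\quad\text{or}\quad\varphi(y,x)=\sin(ty+\theta^Tx).\tag{2.3}$$
On the next block, run (2.1) with a penalty $\eta_j$, for each degree $1\le i\le k$ and each label $\varphi(Y,\widehat B_j^TX)$, $\varphi\in\Phi_j$. Regard the outputs $\widehat T_{i,\varphi}$ as $d\times d^{i-1}$ matrices. With $\widehat\pi_\ell$ the frequency of $S_\ell$ in the block, put
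$$\widehat M=\sum_{\ell,i,\varphi}\widehat\pi_\ell\,\widehat T_{i,\varphi}(s_\ell)\widehat T_{i,\varphi}(s_\ell)^T.$$
Then $\widehat\beta_{j+1}$ is a unit vector orthogonal to $\widehat B_j$ that maximizes $\beta^T\widehat M\beta$.

## 3. Assumptions and main results

We make two assumptions on the design.

**A1.** There is a constant $L$ such that $\mathbb E|v^TX|^{2k+2}\le L^{2k+2}$ for all $d$ and all unit vectors $v$.

**A2.** With $V_i=\mathrm{var}(X_i|X_1,\dots,X_{i-1})$ and $\omega_d(\epsilon)=d^{-1}\sum_{i=1}^d\mathbb P(V_i<\epsilon)$,
$$\lim_{\epsilon\to0}\limsup_{d\to\infty}\omega_d(\epsilon)=0.$$

Assumption A2 is a nonlinear form of the absence of collinearity. Under A1, it holds in each of the following cases.

* $X$ has a density bounded by $e^{Kd}$, which is a bound of the type used in [12, 20]. Indeed, the chain rule for entropy gives $-Kd\le\frac12\sum_i\mathbb E\log(2\pi eV_i)$. Since $\mathbb EV_i\le L^2$, Markov's inequality yields $\omega_d(\epsilon)\le C/\log(1/\epsilon)$.
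* $X$ is an arbitrary vector plus an independent noise whose coordinates are independent with variances at least $c>0$. Then $V_i\ge c$.
* The design is any mixture of laws for which $V_i\ge c$. Examples are normal laws with covariance at least $cI_d$, and binary laws whose conditional probabilities stay away from $0$ and $1$.

In the first two theorems, $\sigma$ is computed from a copy of $X$ independent of $B$ and of the sample. The error is thus averaged over the shells according to their probabilities.

**Theorem 1.** *Assume A1 and A2, and let $n\ge d^{\lceil k/2\rceil}(\log d)^{2k+10}$. Let $\varphi:\mathbb R\to[-1,1]$ be measurable and $g(z)=\int\varphi(y)Q(dy|z)$. Then the recursion with labels $\varphi(Y)$ and $\eta=1/\tau$ satisfies*
$$\mathbb E\big\|\widehat T_k(\sigma)-B^{\otimes k}T_k(g,\sigma)\big\|^2\longrightarrow0,$$
*uniformly in $Q$ and $\varphi$.*

**Theorem 2.** *Assume A1 with $k=2$ and A2, and let $n\ge d(\log d)^{14}$. Then, for every link,*
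$$\big\|\widehat\Lambda_n(\sigma)-B\Lambda_0(\sigma)B^T\big\|\longrightarrow0\quad\text{in probability}.$$

These estimators use no knowledge of the design, the link or $N$. If $\sigma\to1$, the limit in Theorem 2 is the SAVE matrix for standard normal predictors.

SAVE can miss directions even for normal predictors. We say that $Q$ has *order at most $k$ at scale $s$* if, for every subspace $E\subsetneq\mathbb R^N$, there is a polynomial $p$ of degree at most $k$ such that
$$\mathbb E\big[p(P_{E^\perp}Z)\mid Y_s,P_EZ\big]\ \text{ is not almost surely constant}.\tag{3.1}$$
For $s=1$, the least such $k$ is the generative leap exponent of [6].

Let $\mathcal J\subset(0,\infty)$ be a compact set such that $\liminf_d\mathbb P(\sigma\in\mathcal J')>0$ for each of its neighbourhoods $\mathcal J'$. Such a set exists by Lemma 5.1(i). If $\sigma\to1$, one may take $\mathcal J=\{1\}$.

**Theorem 3.** *Assume A1 and A2, let $Q$ have order at most $k$ at every $s\in\mathcal J$, and let $n\ge d^{\lceil k/2\rceil}(\log d)^{2k+10}$. For every $\delta>0$, there are sets $\Phi_j$ and penalties $\eta_j$, not depending on $d$, such that*
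$$\limsup_{d\to\infty}\mathbb E\big\|\widehat B_N\widehat B_N^T-P_B\big\|^2\le\delta .$$
*Moreover, every link for which $N$ is minimal in the normal models has bounded order on $\mathcal J$.*

Letting $\delta$ decrease slowly gives a consistent estimator. Unlike in Theorems 1 and 2, the tuning constants depend on $Q$, on $\delta$, and on the constants in A1, A2 and the definition of $\mathcal J$.

**Remark 2.** The exponent of $d$ in Theorem 2 cannot be lowered, since the normal linear model already requires $n/d\to\infty$. For $k=1$ and for even $k$, the exponent in Theorem 3 matches the low-degree lower bound of [6] for normal predictors. For odd $k\ge3$ we fall short of that bound by a factor $\sqrt d$. The powers of $\log d$ have not been optimized.

**Remark 3.** The assumptions allow any $o(d)$ predictors to vanish identically. Under them, an exceptional set of matrices $B$ is therefore unavoidable, and no general rate of convergence can hold.

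## 4. Study of examples

The examples are treated analytically, and no simulations are reported.

### 4.1. Polynomial links

Let $Y=f(B^TX)+\varepsilon$, where $\varepsilon$ is an independent normal error and $f$ is a polynomial that is not constant along any direction. Both models simulated in [19] have this form. We check, by the truncation argument of [4], that the order is at most $2$ at every scale.

Fix $E$ and $s$, and put $Z'=P_{E^\perp}Z$ and $p(Z')=\|Z'\|^2-\dim E^\perp$. Suppose that (3.1) fails. Dividing by the characteristic function of $\varepsilon$, we get $\mathbb E[p(Z')e^{itf(s(z+Z'))}]=0$ for almost every $z\in E$ and all $t$. Hence, for all $R$,
$$\mathbb E\big[p(Z')\mathbf 1_{\{|f(s(z+Z'))|>R\}}\big]=0.$$
For almost every $z$, the polynomial $f(s(z+\cdot))$ is nonconstant on $E^\perp$, hence unbounded. Let $R$ be the maximum of its modulus on the ball of radius $\sqrt N$. The event above then has positive probability, and $p>0$ on it. This is a contradiction.

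Thus $d(\log d)^{14}$ observations recover the whole CDR space of every polynomial link, under every design that satisfies A2 and has bounded sixth marginal moments.

### 4.2. Comparison with the usual SAVE matrix

Let $d$ be even, $J=\mathrm{diag}(I_{d/2},-I_{d/2})$ and $\Sigma_\pm=I_d\pm\alpha J$. Let
$$X\sim\tfrac12\mathcal N(0,\Sigma_+)+\tfrac12\mathcal N(0,\Sigma_-).$$
This design is standardized, satisfies A1 for every $k$, and has $\sigma\to1$. Take an even link, so that all slice means vanish.

**Design 1: $0<\alpha<1$.** Here $V_i\ge1-\alpha$, so A2 holds. Put $C_\pm=B^T\Sigma_\pm B$ and $\xi=B^TX$. Given $B$, normal conditioning in each component gives
$$\mathbb E_\pm[g_h(\xi)XX^T]=\Sigma_\pm\mathbb E_\pm g_h(\xi)+\Sigma_\pm BC_\pm^{-1}\,\mathbb E_\pm[g_h(\xi)(\xi\xi^T-C_\pm)]\,C_\pm^{-1}B^T\Sigma_\pm .$$
Since $C_\pm\to I_N$ and $B^TJB\to0$, the population sliced SAVE matrix satisfies, in operator norm,
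$$\Lambda=B\Lambda_0(1)B^T+\alpha^4JB\Lambda_0(1)B^TJ+o_p(1).$$
Each true direction $\beta$ thus produces a spurious direction $J\beta$.

For instance, let $N=2$ and let $Y$ be binary, with
$$Q(\{1\}|z)=\tfrac12+\tfrac14(\cos z_1+\epsilon\cos z_2),\qquad 0<\epsilon<\alpha^2.$$
Then $\Lambda_0(1)$ is a positive multiple of $\mathrm{diag}(1,\epsilon^2)$. The second eigenvector of $\Lambda$ is asymptotically $\pm J\beta_1$, which is orthogonal to the CDR space in the limit. By Theorem 2, the two leading eigenvectors of $\widehat\Lambda_n(\sigma)$ recover that space.

**Design 2: $\alpha=1$.** Now A2 fails and $JX=\pm X$. The matrices $B$ and $JB$ have the same distribution, produce the same law for the data, and have asymptotically orthogonal spans. No estimator is consistent, whatever the sample size. Assumption A2 therefore cannot simply be dropped, even for standardized predictors.

## 5. Proofs

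Until Section 5.4, $C$ denotes a constant depending only on $k$ and $N$.

### 5.1. Preliminary results

The three theorems follow from one proposition, which allows the labels to depend on earlier data.

Let $\mathcal B$ be a $\sigma$-field for which $B$ is measurable. Given $\mathcal B$, suppose that the observations $(X,y)$ are i.i.d., that $|y|\le1$, and that $X$ has the law of the design. Let $\mathcal G$ be a deterministic set of measurable functions $\mathbb R^N\to[-1,1]$ whose cardinality is bounded in $d$. Let $g$ be a $\mathcal B$-measurable element of $\mathcal G$, and put
$$\kappa^2=\mathbb E\big(\mathbb E[y|X,\mathcal B]-g(B^TX)\big)^2.$$

**Proposition 5.1.** *Assume A1, A2 and $n\ge4m\tau^2$. For every $\xi>0$ there is $\eta_0\in(0,1/2]$, not depending on $\mathcal G$, such that for $1/\tau\le\eta\le\eta_0$,*
$$\mathbb E\big\|\widehat T_k(\sigma)-B^{\otimes k}T_k(g,\sigma)\big\|^2\le C\kappa^2/\eta+\xi+o(1).$$
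*The term $o(1)$ is uniform in $\eta$ and in the labels, and depends on $\mathcal G$ only through its cardinality.*

Fix $K>e$ and $0<\epsilon<1$. Call a shell $S=S_\ell$ *regular* if its radius $s=s_\ell$ lies in $[1/K,K]$ and its probability $\pi=\mathbb P(X\in S)$ is at least $\tau^{-2}$.

In the lemmas, $S$ is a regular shell and $\mu$ is the law of $U=X/s$ given $X\in S$. Thus $r(u)=\|u\|/\sqrt d$ lies in $[1,e^{1/\tau}]$ for $\mu$-almost every $u$. We put
$$\omega_S=d^{-1}\sum_i\mathbb P(V_i<\epsilon\mid X\in S).$$
Constants $C_*$ may also depend on $L$, $K$ and $\epsilon$. All terms $o(1)$ are uniform over the regular shells.

Let $G$ be the operator on symmetric tensors of order $k$ given by
$$GT=\int\langle T,u^{\otimes k}\rangle\,u^{\otimes k}\,d\mu(u).$$

**Lemma 5.1.** *Under A1 and A2:*

*(i) $\lim_{K\to\infty}\limsup_d\mathbb P(\sigma\notin[e/K,K])=0$.*

*(ii) For $0<\lambda<1$, the number of eigenvalues of $G$ in $[\lambda,\infty)$ is at least*
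$$\frac{d^k}{k!}\Big(1-2k\,\omega_S-\frac{C_*}{\log(1/\lambda)}-o(1)\Big).$$

The proof is given in Section 6. We next describe the polynomial that the recursion should find. For $1\le r\le e$, let
$$q_r(z)=\sum_{j=0}^k\frac1{j!}\big\langle T_j(g,sr),h_j(z/r)\big\rangle .$$
With $\phi$ the standard normal density on $\mathbb R^N$, we have $T_j(g,sr)=\int g(sz)h_j(z/r)r^{-N}\phi(z/r)\,dz$. Differentiating under the integral shows that $T_j(g,sr)$ and the coefficients of $q_r$ are bounded by $C$ and are $C$-Lipschitz in $r$, uniformly in $g$ and $s$. In particular, for $r\le e^{1/\tau}$,
$$|q_r(z)|\le C(1+\|z\|)^k,\qquad|q_r(z)-q_1(z)|\le C\tau^{-1}(1+\|z\|)^k.\tag{5.1}$$

Write $q_1(z)=\langle\mathbf c,\tilde z^{\otimes k}\rangle$ with $\mathbf c$ symmetric, so that $\|\mathbf c\|\le C$ and $\mathbf c^\circ=T_k(g,s)/k!$. With $\tilde B=\mathrm{diag}(1,B)$, the target is $A_*=\tilde B^{\otimes k}\mathbf c$. It satisfies
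$$p_{A_*}(u)=q_1(B^Tu),\qquad A_*^\circ=B^{\otimes k}\mathbf c^\circ .$$

The next lemma shows that the remainder $\rho_g(u)=g(sB^Tu)-q_{r(u)}(B^Tu)$ is almost orthogonal to the polynomials of degree at most $k$.

**Lemma 5.2.** *For every deterministic $g$, and also when $k=0$,*
$$\mathbb E\Big\|\int\rho_g(u)\,\tilde u^{\otimes k}\,d\mu(u)\Big\|^2\le C_*\tau^2d^{-1/2}.$$

**Proof.** Fix $u,u'$ and put $\zeta=|u^Tu'|/\sqrt d$. The vectors $B^Tu/r(u)$ and $B^Tu'/r(u')$ are standard normal. Their cross-covariance is $\varrho I_N$, with $|\varrho|\le\zeta/\sqrt d$. As functions of these vectors, $\rho_g(u)$ and $\rho_g(u')$ have $L^2$ norm at most one and contain only Hermite degrees above $k$. Mehler's formula gives $|\mathbb E\rho_g(u)\rho_g(u')|\le|\varrho|^{k+1}$. The left side of the lemma is therefore at most
$$\iint(\zeta/\sqrt d)^{k+1}(1+\sqrt d\,\zeta)^k\,d\mu\,d\mu\le d^{-1/2}\iint(1+\zeta)^{2k+1}\,d\mu\,d\mu .$$
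For fixed $u'$, A1 gives $\int\zeta^{2k+1}d\mu(u)\le(eL/s)^{2k+1}/\pi\le C_*\tau^2$. $\square$

We now construct a function that extracts the top-degree coefficient of a polynomial in the direction of $A_*^\circ$. Let $\mathcal C$ be the unit ball of the symmetric tensors of order $k$ on $\mathbb R^N$. It contains $\mathbf c^\circ$.

**Lemma 5.3.** *Let $0<\eta\le1/2$. For each $c\in\mathcal C$ there are a tensor $R_c$ and a polynomial $\psi_c$, both depending on $B$, such that:*

*(i) $\int\psi_c\,p_A\,d\mu=\langle R_c,A^\circ\rangle$ for every $A$;*

*(ii) $\mathbb E\sup_{c\in\mathcal C}\|B^{\otimes k}c-R_c\|^2\le C\omega_S+C_*/\log(1/\eta)+o(1)$;*

*(iii) $\big(\mathbb E\sup_{c\in\mathcal C}|\psi_c(u)|^p\big)^{1/p}\le Cp^{k/2}\eta^{-1/4}$ for $p\ge2$ and $\|u\|\le e\sqrt d$.*

**Proof.** Let $\mathcal E$ be the span of the eigenvectors of $G$ with eigenvalue at least $\lambda=\eta^{1/4}$, and let $G^{-1}$ be the inverse of $G$ on $\mathcal E$. For $R\in\mathcal E$, put $\psi^R(u)=\langle G^{-1}R,u^{\otimes k}\rangle$. Then $\int\psi^R(u)u^{\otimes k}d\mu=R$.

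Let $\mathcal V$ consist of the $R\in\mathcal E$ with the following two properties:

* every entry of $R$ with a repeated index vanishes;
* $\psi^R$ is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $k$.

These are $O(d^{k-1})$ linear conditions. By Lemma 5.1(ii),
$$1-k!\,d^{-k}\dim\mathcal V\le2k\,\omega_S+C_*/\log(1/\eta)+o(1).\tag{5.2}$$
The space $\mathcal V$ does not depend on $B$. Define $R_c=P_{\mathcal V}B^{\otimes k}c$ and $\psi_c=\psi^{R_c}$. Property (i) holds because $p_A(u)-\langle A^\circ,u^{\otimes k}\rangle$ has degree less than $k$.

Both $R_c$ and $\psi_c$ are linear in $c$, which ranges over a space of dimension at most $N^k$. By expansion in an orthonormal basis, it suffices to prove (ii) and (iii) for a fixed $c$ of norm one.

Let $b_1,\dots,b_d$ be the rows of $B$. For $R\in\mathcal V$,
$$\langle B^{\otimes k}c,R\rangle=k!\sum_{i_1>\dots>i_k}R_{i_1\dots i_k}\langle c,b_{i_1}\otimes\dots\otimes b_{i_k}\rangle .$$
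The inner products in this sum are orthogonal random variables with second moment $d^{-k}$. Hence
$$\mathbb E\langle B^{\otimes k}c,R\rangle^2=k!\,d^{-k}\|R\|^2.\tag{5.3}$$
It follows that $\mathbb E\|R_c\|^2=k!\,d^{-k}\dim\mathcal V$. Also $\mathbb E\|B^{\otimes k}c\|^2\le\mathbb E\|B\|_{op}^{2k}=1+o(1)$. Pythagoras' theorem and (5.2) give (ii).

Finally, $\psi_c(u)=\langle B^{\otimes k}c,P_{\mathcal V}G^{-1}P_{\mathcal E}u^{\otimes k}\rangle$, so (5.3) gives $\mathbb E\psi_c(u)^2\le C\lambda^{-2}$. A polynomial of degree $k$ in normal variables has $L^p$ norm at most $(p-1)^{k/2}$ times its $L^2$ norm [11, Chapter 5]. This proves (iii). $\square$

Let $\mathcal L(x)=\sup_{|w|\le\tau^k}(wx-w^2/2)$ be the Huber loss, whose derivative is $\operatorname{clip}(x)$. Write $\mathbb E_S$ for the expectation over one observation $(U,y)$ of the shell, given $\mathcal B$. The penalized risk
$$F(A)=\mathbb E_S\mathcal L\big(y-p_A(U)\big)+\frac\eta2\|A^\circ\|^2$$
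is convex.

**Lemma 5.4.** *Let $n\ge4m\tau^2$ and $\eta\le1$. There is an event $\Omega$ of probability $1-o(1)$ on which the shell contains at least $2m$ observations and $\|\bar A-A_*\|\le2\tau$, and such that*
$$\mathbb E\big[\mathbf 1_\Omega\,(F(\bar A)-F(A_*))\big]\le C\tau^{-2}.$$

**Proof.** We define $\Omega$ by three requirements.

First, the shell contains at least $2m$ observations. Their number is binomial with mean at least $4m$, so this fails with probability at most $e^{-m/2}$. From now on we condition on which observations fall in $S$.

Second, $D_jG_jD_j\preceq2I$ for $j\in\{a,b\}$, where $G_j=\int\tilde u^{\otimes j}(\tilde u^{\otimes j})^Td\mu$. The matrix Chernoff bound [22] states the following. An average of $m$ i.i.d. positive semidefinite matrices of order $p$, with mean $I$ and norm at most $M$, has an eigenvalue below $1/2$ with probability at most $pe^{-m/(8M)}$. Apply it to
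$$(I+G_j)^{-1/2}\Big(I+(\tilde U'_i)^{\otimes j}\big((\tilde U'_i)^{\otimes j}\big)^T\Big)(I+G_j)^{-1/2},$$
for which $M\le Cd^a$. We obtain $D_j^{-2}\succeq(I+G_j)/2$ with probability $1-o(1)$, and this implies the requirement.

Third, $\operatorname{tr}W_*\le1$, where $\mathbf c$ is regarded as a matrix and
$$W_*=\tau^{-1}\Psi\Psi^T,\qquad \Psi=\begin{pmatrix}D_a^{-1}\tilde B^{\otimes a}\mathbf c\\D_b^{-1}\tilde B^{\otimes b}\end{pmatrix}.$$
Note that $A_*=\tau D_a[W_*]_{12}D_b$. We have
$$\|D_j^{-1}\tilde B^{\otimes j}\|^2=\|\tilde B\|^{2j}+\frac1m\sum_i\|\tilde B^T\tilde U_i'\|^{2j}.$$
The mean of this quantity is at most $C$, because $B$ is independent of the $U_i'$. So the third requirement fails with probability at most $C/\tau$.

Since $\|D_j\|_{op}\le1$ and $\|[W]_{12}\|\le\operatorname{tr}W$ for $W\succeq0$, we have $\|A_t\|\le\tau$ and $\|A_*\|\le\tau$ on $\Omega$.

Now condition on $\mathcal B$ and on the $U'_i$, and suppose that $\Omega$ holds. For large $d$,
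$$\gamma\|\Gamma_t\|_{op}\le C\gamma\tau^{k+1}d^{k/2}\le1.$$
The Golden–Thompson inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\log(1+\operatorname{tr}e^{\Theta_{t+1}})-\log(1+\operatorname{tr}e^{\Theta_t})\le-\gamma\langle\Gamma_t,W_t\rangle+\gamma^2\langle\Gamma_t^2,W_t\rangle .$$
Moreover $\log(1+\operatorname{tr}e^{\Theta})\ge\langle\Theta,W_*\rangle$ for every symmetric $\Theta$. Summing over the $m'\ge m$ steps, we get
$$\sum_{t\le m'}\langle\Gamma_t,W_t-W_*\rangle\le\frac{C\tau}\gamma+\gamma\sum_{t\le m'}\langle\Gamma_t^2,W_t\rangle .\tag{5.4}$$

Split $\Gamma_t=\Gamma_t'+\Gamma_t''$ into its residual part and its penalty part. Then $\Gamma_t^2\preceq2\Gamma_t'^2+2\Gamma_t''^2$ and $\|\Gamma_t''\|_{op}\le\tau^2$. The matrix $\Gamma_t'^2$ is block diagonal, and its blocks are dominated by
$$C\tau^{2k+2}d^a\,D_j\tilde U_t^{\otimes j}(\tilde U_t^{\otimes j})^TD_j,\qquad j=a,b.$$
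By the second requirement, the mean of $\langle\Gamma_t^2,W_t\rangle$ given the past is at most $C\tau^{2k+2}d^a$.

On the left side of (5.4), $\langle\Gamma_t,W_t-W_*\rangle=\langle\nabla_t,A_t-A_*\rangle$. The mean of $\nabla_t$ given the past is the gradient of $F$ at $A_t$. By convexity, the conditional mean of $F(\bar A)-F(A_*)$ is at most
$$\frac{C\tau}{\gamma m}+C\gamma\tau^{2k+2}d^a\le C\tau^{-2}.\qquad\square$$

### 5.2. Proof of Proposition 5.1

**Step 1. A small risk forces the correct top-degree coefficient.** Work in a regular shell, given $\mathcal B$. Put $\bar y(u)=\mathbb E_S[y|U=u]$, and let $R,\psi$ be given by Lemma 5.3 for $c=\mathbf c^\circ$. Define
$$e_*=y-p_{A_*}(U),\qquad\chi=y-\bar y(U)+\rho_g(U)+\eta\psi(U),\qquad\bar\chi=\chi\mathbf 1_{\{|\chi|\le\tau^k\}}.$$

Let $A$ be any tensor and $\Delta=A-A_*$. Take $w=\bar\chi$ in the definition of $\mathcal L$, and use $\mathcal L(e_*)\le e_*^2/2$. This gives
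$$\mathcal L\big(y-p_A(U)\big)\ge\bar\chi\,(e_*-p_\Delta(U))-\tfrac12\bar\chi^2\ge\mathcal L(e_*)-\tfrac12(e_*-\bar\chi)^2-\bar\chi\,p_\Delta(U).$$
By Lemma 5.3(i),
$$\mathbb E_S[\bar\chi\,p_\Delta(U)]=\eta\langle R,\Delta^\circ\rangle+\langle\Xi,\Delta\rangle,\qquad\Xi=\mathbb E_S\big[(\rho_g(U)+\bar\chi-\chi)\,\tilde U^{\otimes k}\big].$$
Expanding the penalty around $A_*^\circ$, we obtain
$$F(A)-F(A_*)\ge\frac\eta2\|\Delta^\circ\|^2+\eta\langle A_*^\circ-R,\Delta^\circ\rangle-\frac12\mathbb E_S(e_*-\bar\chi)^2-\|\Xi\|\|\Delta\|.$$
The inner product is at least $-\|A_*^\circ-R\|^2-\|\Delta^\circ\|^2/4$. Hence
$$\|\Delta^\circ\|^2\le\frac4\eta\big(F(A)-F(A_*)\big)+4\|A_*^\circ-R\|^2+\frac2\eta\mathbb E_S(e_*-\bar\chi)^2+\frac4\eta\|\Xi\|\|\Delta\|.\tag{5.5}$$

**Step 2. The error terms.** By (5.1), $|\chi|\le\Upsilon(U)$, where
$$\Upsilon(u)=C(1+\|B^Tu\|)^k+\eta\sup_{c\in\mathcal C}|\psi_c(u)|.$$
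For fixed $u$, Lemma 5.3(iii) shows that $\Upsilon(u)$ has $L^p$ norm at most $Cp^{k/2}$. Taking $p=\tau$ gives
$$\mathbb E(\chi-\bar\chi)^2\le\tau^{2k}\,\mathbb E\big(\Upsilon(U)/\tau^k\big)^\tau\le\tau^{2k}(C\tau^{-k/2})^\tau .$$
This decreases faster than every power of $d$. Since $\|\tilde U\|^k\le Cd^{k/2}$, summing Lemma 5.2 over $\mathcal G$ yields
$$\mathbb E\|\Xi\|\le C_*|\mathcal G|\,\tau d^{-1/4}.$$

Next,
$$e_*-\chi=\big(\bar y(U)-g(sB^TU)\big)+(q_{r(U)}-q_1)(B^TU)-\eta\psi(U).$$
Let $\kappa_S^2$ be the second moment of the first term. By (5.1) and Lemma 5.3(iii), for large $d$,
$$\mathbb E(e_*-\bar\chi)^2\le C(\kappa_S^2+\tau^{-2}+\eta^{3/2}).$$

Apply (5.5) to $A=\bar A$ on $\Omega$. Lemma 5.3(ii), Lemma 5.4 and $\eta\ge1/\tau$ give
$$\mathbb E\big[\mathbf 1_\Omega\|\bar A^\circ-A_*^\circ\|^2\big]\le C\Big(\frac{\kappa_S^2}\eta+\omega_S+\eta^{1/2}\Big)+\frac{C_*}{\log(1/\eta)}+o(1).\tag{5.6}$$

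**Step 3. Conclusion.** The projection onto the ball of radius $\sqrt{k!}$ is a contraction. It moves $B^{\otimes k}T_k(g,s)$ by at most $\sqrt{k!}\,(\|B\|_{op}^k-1)_+$, which tends to zero in $L^2$. Within a shell, $T_k(g,\cdot)$ varies by at most $C/\tau$. Up to these negligible terms, the squared error of $\widehat T_k$ is always at most $4\,k!$. In a regular shell and on $\Omega$, it is also at most $k!^2\|\bar A^\circ-A_*^\circ\|^2$.

The probability that $X$ lies in no regular shell is at most
$$\mathbb P(\sigma\notin[e/K,K])+(2\tau\log K+1)\tau^{-2}.$$
Summing over the regular shells, $\sum\pi\kappa_S^2\le\kappa^2$ and $\sum\pi\omega_S\le\omega_d(\epsilon)$. By (5.6), the mean squared error is at most
$$C\Big(\frac{\kappa^2}\eta+\omega_d(\epsilon)+\mathbb P(\sigma\notin[e/K,K])+\eta^{1/2}\Big)+\frac{C_*}{\log(1/\eta)}+o(1).$$
Choose $\epsilon$ by A2, then $K$ by Lemma 5.1(i), and finally $\eta_0$. $\square$

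### 5.3. Proofs of Theorems 1 and 2

For large $d$, the condition on $n$ implies $n\ge4m\tau^2$. Theorem 1 is Proposition 5.1 with $\mathcal G=\{g\}$, $\kappa=0$, $\eta=1/\tau$ and arbitrary $\xi$.

For Theorem 2, the estimators of $T_1$ and $T_2$ are consistent by Theorem 1. In a regular shell, the frequency of $I_h$ differs from $\int g_h(sB^Tu)d\mu(u)$ by $o_p(1)$. Lemma 5.2 and (5.1), both with $k=0$, show that this integral is $p_h(s)+o_p(1)$.

The function $p_h$ is positive and continuous on $(0,\infty)$. By Lemma 5.1(i), $1/p_h(\sigma)$ is therefore bounded in probability. Substitution in (2.2), together with $B^TB\to I_N$, proves the theorem. $\square$

### 5.4. Proof of Theorem 3

**Step 1. Choice of the labels.** For $0\le j<N$, let $\mathcal O_j$ be the compact set of $N\times j$ matrices with orthonormal columns. For $O\in\mathcal O_j$ and $\varphi$ as in (2.3), put $g_{\varphi,O}(z)=\int\varphi(y,O^Tz)Q(dy|z)$. Then
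$$T_i(g_{\varphi,O},s)=\mathbb E\big[\varphi(Y_s,sO^TZ)h_i(Z)\big].$$
This tensor is continuous in $O$ by dominated convergence. It is locally Lipschitz in $s$, uniformly in $O$. It is therefore jointly continuous.

Let $E$ be the span of $O$. The centred polynomials of degree at most $k$ in $P_{E^\perp}Z$ are the sums of terms $\langle c_i,h_i(Z)\rangle$, with $1\le i\le k$ and $c_i\in(E^\perp)^{\otimes i}$. By uniqueness of Fourier transforms, (3.1) holds for some $p$ if and only if
$$(I_N-OO^T)^{\otimes i}\,T_i(g_{\varphi,O},s)\ne0\quad\text{for some }\varphi\text{ and some }1\le i\le k.\tag{5.7}$$
For fixed $(\varphi,i)$, this is an open condition on $(O,s)$. By compactness, there are a finite set $\Phi_j$, a neighbourhood $\mathcal J'$ of $\mathcal J$ and a constant $c>0$ such that
$$\sum_{\varphi\in\Phi_j}\sum_{i=1}^k\big\|(I_N-OO^T)\,T_i(g_{\varphi,O},s)\big\|^2\ge c\quad\text{on }\mathcal O_j\times\mathcal J'.\tag{5.8}$$
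In (5.8) and below, $T_i$ is regarded as an $N\times N^{i-1}$ matrix.

The same argument proves the last assertion of the theorem. Suppose that (5.7) fails for every degree at some $(O,s)$. The normal law is determined by its moments, so $P_{E^\perp}Z$ is independent of $(Y_s,P_EZ)$. This contradicts the minimality of $N$. The open sets (5.7), with $i$ unrestricted, thus cover $\mathcal O_j\times\mathcal J$, and a finite subcover bounds the order.

**Step 2. Propagation of the error.** Constants may now depend on $L$, on the sets $\Phi_j$, on $c$ and on $\liminf_d\mathbb P(\sigma\in\mathcal J')$. Put
$$\varepsilon_j=\limsup_d\mathbb E\|(I_d-P_B)\widehat B_j\|^2,\qquad\varepsilon_0=0.$$
Fix $0<\xi<1$. Let $\eta_j$ be a value of $\eta_0(\xi)$ in Proposition 5.1 that is valid for all degrees $i\le k$. We claim that
$$\varepsilon_j\le\xi\eta_j\quad\Longrightarrow\quad\varepsilon_{j+1}\le C\sqrt\xi .\tag{5.9}$$

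Let $\bar B=B(B^TB)^{-1/2}$. The singular value decomposition of $\bar B^T\widehat B_j$ gives
$$\min_{O\in\mathcal O_j}\|\widehat B_j-\bar BO\|^2\le2\|(I_d-P_B)\widehat B_j\|^2.$$
Take a finite $\sqrt{\xi\eta_j}$-net of $\mathcal O_j$, and let $O$ be its element that minimizes $\|\widehat B_j-BO\|$. Then
$$\limsup_d\mathbb E\|\widehat B_j-BO\|^2\le C\xi\eta_j.$$

Apply Proposition 5.1 to the next block, whose size is at least $4m\tau^2$ for large $d$. The field $\mathcal B$ is generated by $B$ and the earlier blocks, and $g=g_{\varphi,O}$ ranges over a finite set. Since $\varphi$ is Lipschitz, A1 gives $\kappa^2\le C\,\mathbb E\|\widehat B_j-BO\|^2$. Each $\widehat T_{i,\varphi}$ therefore has limiting mean squared error at most $C\xi$.

The estimated tensors are bounded, $B^TB\to I_N$, and $\mathbb E\sum_\ell|\widehat\pi_\ell-\mathbb P(X\in S_\ell)|\le C\tau^2n^{-1/2}$. Hence
$$\limsup_d\mathbb E\|\widehat M-BM_OB^T\|\le C\sqrt\xi,\qquad M_O=\sum_{\varphi,i}\int T_i(g_{\varphi,O},s)T_i(g_{\varphi,O},s)^T\,\mathbb P(\sigma\in ds).$$

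Define the compressed matrices
$$\widehat M'=(I_d-\widehat B_j\widehat B_j^T)\widehat M(I_d-\widehat B_j\widehat B_j^T),\qquad M_O'=(I_N-OO^T)M_O(I_N-OO^T).$$
The difference $(I_d-\widehat B_j\widehat B_j^T)B-B(I_N-OO^T)$ has limiting $L^2$ norm at most $C\sqrt\xi$. So $\zeta=\|\widehat M'-BM'_OB^T\|$ satisfies $\limsup_d\mathbb E\zeta\le C\sqrt\xi$. By (5.8), $\|M_O'\|_{op}\ge c_0>0$ for all $O$ and all large $d$.

Suppose that $B^TB\succeq\frac34I_N$, which has probability tending to one. If $\zeta\le c_0/4$, the top eigenvalue $\widehat\lambda$ of $\widehat M'$ is at least $c_0/2$. The vector $\widehat\lambda\widehat\beta_{j+1}=\widehat M'\widehat\beta_{j+1}$ lies within $\zeta$ of the span of $B$. It follows that
$$\|(I_d-P_B)\widehat\beta_{j+1}\|\le\min(1,4\zeta/c_0).$$
This bound is trivial when $\zeta>c_0/4$. Taking expectations proves (5.9).

**Step 3. Conclusion.** Using (5.9), choose $\eta_{N-1},\eta_{N-2},\dots,\eta_0$, in this order, so that $\varepsilon_0=0$ implies $\varepsilon_N\le\delta/2$. Since $\|\widehat B_N\widehat B_N^T-P_B\|^2=2\|(I_d-P_B)\widehat B_N\|^2$, the theorem follows. $\square$

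## 6. Proof of Lemma 5.1

We bound from below the determinant of a large submatrix of $G$, by removing the variables one at a time. Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and put $v_i=\min(V_i,1)$. For a function $w$ of $X$ with values in $[0,1]$, define
$$\mathcal T_iw=\min\Big\{1,\ \inf_{r\in\mathbb R}\mathbb E\big[(X_i-r)^2w\,\big|\,\mathcal F_{i-1}\big]\Big\},\qquad e_i(w)=\mathbb E\big(v_i\,\mathbb E[w|\mathcal F_{i-1}]-\mathcal T_iw\big)_+ .$$

**Step 1. A bounded weight alters few conditional variances.** We show that
$$\sum_{i=1}^de_i(w)\le8L^2\sqrt d.\tag{6.1}$$
Write $\mathbb E'$ for the expectation given $\mathcal F_{i-1}$. Put $\bar w=\mathbb E'w$, $\delta_i=\mathbb E[w|\mathcal F_i]-\bar w$ and $\xi_i=X_i-\mathbb E'X_i$. Then
$$\mathbb E'[(\xi_i-r)^2w]=\bar w(V_i+r^2)+\mathbb E'[\xi_i^2\delta_i]-2r\,\mathbb E'[\xi_i\delta_i].$$
The event $\{\bar w=0\}$ contributes nothing to $e_i(w)$. Outside it, the infimum over $r$ is
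$$\iota=\bar wV_i+\mathbb E'[\xi_i^2\delta_i]-(\mathbb E'[\xi_i\delta_i])^2/\bar w\ \ge0 .$$
Using $\iota\ge0$ and the Cauchy–Schwarz inequality, we get
$$\bar wV_i-\iota\le|\mathbb E'[\xi_i^2\delta_i]|+V_i\min\big(\bar w,\ \mathbb E'\delta_i^2/\bar w\big)\le2\big(\mathbb E'\xi_i^4\;\mathbb E'\delta_i^2\big)^{1/2}.$$
Also $v_i\bar w-\min(1,\iota)\le(\bar wV_i-\iota)_+$, and A1 gives $\mathbb E\xi_i^4\le(2L)^4$. Hence $e_i(w)\le8L^2(\mathbb E\delta_i^2)^{1/2}$. The $\delta_i$ are martingale differences, so $\sum_i\mathbb E\delta_i^2\le1$. This proves (6.1).

**Step 2. Proof of (i).** Since $\mathbb E\sigma^2\le L^2$, we have $\mathbb P(\sigma>K)\le L^2/K^2$. For small radii, take $w=\mathbf 1_{\{\sigma^2\le\epsilon/2\}}$ and $p=\mathbb Ew$. By (6.1),
$$\frac{\epsilon p}2\ge\frac1d\sum_i\mathbb E[X_i^2w]\ge\frac1d\sum_i\mathbb E[v_iw]-\frac{8L^2}{\sqrt d}\ge\epsilon\big(p-\omega_d(\epsilon)\big)-\frac{8L^2}{\sqrt d}.$$
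Thus $p\le2\omega_d(\epsilon)+o(1)$, and A2 gives (i).

**Step 3. Distance of a monomial from the preceding ones.** From now on $w=\mathbf 1_{\{X\in S\}}$. Order the tuples $I=(i_1>\dots>i_k)$ lexicographically, and write $X^I=X_{i_1}\cdots X_{i_k}$. Put
$$\Delta_I=\inf\mathbb E\Big[w\Big(X^I-\sum_{I'<I}c_{I'}X^{I'}\Big)^2\Big],$$
where the infimum is over all real coefficients.

Let $p_0$ be one of the polynomials in this infimum. By the lexicographic order, $p_0=X_{i_1}p_1+p_1'$, where $p_1$ and $p_1'$ are $\mathcal F_{i_1-1}$-measurable. Moreover, $p_1$ has the same form as $p_0$ for the tuple $(i_2,\dots,i_k)$. Continuing in this way defines $p_2,\dots,p_k$, with $p_k=1$.

Set $w_0=w$ and $w_j=\mathcal T_{i_j}w_{j-1}$. Conditioning on $\mathcal F_{i_j-1}$ gives $\mathbb E[w_{j-1}p_{j-1}^2]\ge\mathbb E[w_jp_j^2]$. Hence $\Delta_I\ge\mathbb Ew_k$.

The variables $v_{i_j},\dots,v_{i_k}$ are $\mathcal F_{i_j-1}$-measurable and lie in $[0,1]$. Therefore
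$$\mathbb E\Big[w_j\prod_{l>j}v_{i_l}\Big]\ge\mathbb E\Big[w_{j-1}\prod_{l\ge j}v_{i_l}\Big]-e_{i_j}(w_{j-1}).$$
Combining these $k$ inequalities, we obtain
$$\Delta_I\ge\mathbb E\Big[w\prod_{i\in I}v_i\Big]-e_I,\qquad e_I=\sum_{j=1}^ke_{i_j}(w_{j-1}).\tag{6.2}$$
The weight $w_{j-1}$ depends on the tuple only through $i_1,\dots,i_{j-1}$. Summing first over $i_j$ and using (6.1) gives
$$\sum_Ie_I\le8kL^2d^{k-1/2}.\tag{6.3}$$

**Step 4. Proof of (ii).** Let $\mathcal I$ be the set of tuples such that
$$\sum_{i\in I}\mathbb P(V_i<\epsilon\mid X\in S)\le\frac12\qquad\text{and}\qquad e_I\le\frac{\pi\epsilon^k}4 .$$
By Markov's inequality, the first condition excludes at most $2k\,\omega_S\binom dk$ tuples. By (6.3) and $\pi\ge\tau^{-2}$, the second excludes $o(d^k)$ tuples. For $I\in\mathcal I$, (6.2) gives $\Delta_I\ge\pi\epsilon^k/4$.

The symmetric tensors $E_I$ defined by $\langle E_I,u^{\otimes k}\rangle=\sqrt{k!}\,u^I$ are orthonormal. The compression $G_{\mathcal I}$ of $G$ to the span of $\{E_I: I\in\mathcal I\}$ is the Gram matrix in $L^2(\mu)$ of the functions $\sqrt{k!}\,u^I$. Its determinant is the product of the squared distances of each function from the span of the preceding ones. Each squared distance is at least
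$$\frac{\Delta_I}{\pi s^{2k}}\ge\vartheta:=\frac{\epsilon^k}{4K^{2k}}.$$

Let $\nu$ be the number of eigenvalues of $G_{\mathcal I}$ below $\lambda$. Using $\log x\le x$ for the other eigenvalues, we get
$$|\mathcal I|\log\vartheta\le\log\det G_{\mathcal I}\le\nu\log\lambda+\operatorname{tr}G .$$
Since $\operatorname{tr}G=\int\|u\|^{2k}d\mu\le e^{2k}d^k$, it follows that $\nu\le C_*d^k/\log(1/\lambda)$. By interlacing, $G$ has at least $|\mathcal I|-\nu$ eigenvalues in $[\lambda,\infty)$. This is (ii). $\square$

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* 63, 2016.

[2] D. Babichev and F. Bach. Slice inverse regression with score functions. *Electron. J. Stat.* 12, 2018.

[3] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT*, 2024.

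[4] S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.

[5] R. D. Cook and S. Weisberg. Discussion of "Sliced inverse regression for dimension reduction". *J. Amer. Statist. Assoc.* 86, 1991.

[6] A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

[7] A. Daniely, N. Srebro and G. Vardi. Most neural networks are almost learnable. *NeurIPS*, 2023.

[8] R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. *NeurIPS*, 2011.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

[10] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21, 1993.

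[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] H. Leeb. On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* 41, 2013.

[13] B. Li and Y. Dong. Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.* 37, 2009.

[14] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.

[15] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.* 87, 1992.

[16] Y. Li and L.-X. Zhu. Asymptotics for sliced average variance estimation. *Ann. Statist.* 35, 2007.

[17] Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* 107, 2012.

[18] C. Mu, B. Huang, J. Wright and D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*, 2014.

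[19] E. D. D. Nkou. Stochastic approximation method for kernel sliced average variance estimation. arXiv:2406.15950, 2024.

[20] L. Steinberger and H. Leeb. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* 24, 2018.

[21] C. Thrampoulidis and A. S. Rawat. Lifting high-dimensional non-linear models with Gaussian regressors. *AISTATS*, 2019.

[22] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[23] K. Tsuda, G. Rätsch and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.* 6, 2005.

[24] Y. Xia. A constructive approach to the estimation of dimension reduction directions. *Ann. Statist.* 35, 2007.

[25] A. Zweig, L. Pillaud-Vivien and J. Bruna. On single-index models beyond Gaussian data. *NeurIPS*, 2023.

[26] L.-P. Zhu and L.-X. Zhu. On kernel method for sliced average variance estimation. *J. Multivariate Anal.* 98, 2007.
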